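\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage[UKenglish]{babel}
\usepackage{amssymb, amsmath, amsthm, mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\crefname{observation}{Observation}{Observations}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\net}{\mathcal{N}}
\newcommand{\market}{\mathcal{M}}

\begin{document}

\title{Varying One Supply in the Arctic Product-Mix Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Arctic auction can be solved by searching along the curve that gives the price of a cash good in a linear Fisher market as a function of its supply. With $n$ other goods and $m$ bidders, we show that the worst-case number of pieces of this curve is $\Theta(m^n)$ for fixed $n$, and $\Theta(n^{m-1})$ for fixed $m$. For fixed $n$, the corresponding number is also $\Theta(m^n)$ in a costless Arctic auction with $n+1$ goods, but only $\Theta(m^{\lfloor n/2\rfloor+1})$ in a standard product-mix auction with positive bids and fixed supplies. When the number of goods is part of the input, it is NP-hard to maximise the Arctic auctioneer's envy-free profit exactly even if just one good has a cost, and to maximise a bidder's utility over her bids exactly even if she values just one good.
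\end{abstract}

\section{Introduction}

Klemperer designed the Arctic product-mix auction so that holders of blocked Icelandic accounts, each with a fixed budget, could bid for several substitute assets at once \citep{Klemperer}. Its intended users wanted more than a single equilibrium. Both Iceland's plan and a later proposal for restructuring sovereign debt involved comparing the outcomes of many supply schedules, and Iceland also wanted the option of using its market power.\footnote{See \citet[Section 1]{GLV} for both applications.} The simplest such comparison changes the supply of one good and leaves everything else alone.

The same exercise is at the centre of the ``Fisher-market reduction'' of \citet{BKL}. They add to the $n$ goods of a costless auction a cash good that all $m$ bidders value at $1$, and look for a supply of cash at which its Fisher equilibrium price is $1$. They prove that the cash price is continuous and nonincreasing in the supply, which is enough for a binary search whose length depends on the bit length of the input. The cash-price function in fact consists of finitely many hyperbolic pieces. So one might hope to improve the reduction by following the function piece by piece, or by tabulating it once for all supplies.

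Our main contribution is to determine how many pieces there can be (\cref{theorem:cash}). For every fixed $n$, the answer is $\Theta(m^n)$. To put this in perspective, the bidders' indifference hyperplanes cut the \emph{whole} $n$-dimensional space of relative prices into only $O(m^n)$ regions. A single curve can therefore be as complicated, up to a factor depending on $n$, as the entire geometry of demand.\footnote{The enumerative procedure programmed for Iceland, which \citet{Fichtl} analyses, examines up to $m^n n!$ price vectors \citep[Section 1]{BKL}.} For every fixed $m$, the answer is $\Theta(n^{m-1})$, and with $2n$ bidders the number can be exponential in $n$. The pieces counted in our lower bounds all occur between zero supply and the supply that the reduction seeks. Hence no method that visits them in turn is polynomial.\footnote{This does not rule out strongly polynomial reductions that skip pieces.}

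It is natural to ask whether budgets are responsible. An Arctic bid compares price ratios, while a bid in the standard product-mix auction compares price differences, and taking logarithms turns ratios into differences. Nevertheless, the two auctions have different exponents. With $n+1$ goods, the price of one good has $\Theta(m^n)$ pieces in the worst costless Arctic auction, but $\Theta(m^{\lfloor n/2\rfloor+1})$ in the worst standard auction with positive bids and fixed supplies (\cref{theorem:standard}). The exponents separate at four goods. The reason is that a fixed supply absorbs a fixed \emph{quantity} at every price, but absorbs more \emph{money} as its price rises. Our ``replay construction'' uses this to multiply the number of pieces by $\Omega(m)$ with one extra good. We show that in the standard auction each such factor needs two extra goods.

Our last result concerns the ``cost-removal reduction'' of \citet{BKL}, which eliminates separable convex piecewise-linear costs when the aim is competitive equilibrium. Without costs, competitive equilibrium also maximises profit among envy-free outcomes \citep{FGL}, and it can be found in strongly polynomial time \citep{GTV}. We show that a constant marginal cost on \emph{one} good makes profit maximisation NP-hard (\cref{theorem:hardness}). So unless $\mathrm{P}=\mathrm{NP}$, cost removal does not extend to this objective even for a single costly step. The same construction shows that bidding optimally is NP-hard for a bidder who values one good and knows all the other bids.\footnote{Costless Arctic equilibria are also the first-price pacing equilibria of \citet{Conitzer}. \citet[Appendix C]{FLS} compute best responses in polynomial time in their budget-selection game when the market contains only one item.} Both results concern exact optimisation with an unbounded number of goods, and the gaps that we create are exponentially small.

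The closest earlier results are about flows. \citet{Zadeh} constructed networks whose minimum cost has exponentially many breakpoints as a function of the flow value. \citet{DS} simplified these networks and used them to prove hardness results, and \citet{KW} gave exponential examples for Wardrop equilibria. Our ``fold construction'' is a version of the Disser--Skutella gadget with parallel arcs, and our example with $2n$ bidders carries that gadget over to markets. By itself this approach gives only about half of the exponent $n$, which is why we need the replay construction. For Fisher markets, \citet{MV} study the continuity of equilibria in the data. We know of no earlier tight bounds on the number of pieces in any of the three models considered here.

\Cref{section:model} sets out the models, and \cref{section:upper} proves the upper bounds. \Cref{section:networks} shows how markets can imitate flow networks. \Cref{section:lower} gives the two constructions and the tight bounds, and \cref{section:hardness} proves the hardness results.

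\section{The Auctions and Their Price Functions}
\label{section:model}

The goods are $[n]_0\coloneqq\{0,\ldots,n\}$. Each good $i\in[n]\coloneqq\{1,\ldots,n\}$ has a fixed supply $s_i>0$, and the supply $s>0$ of good $0$ is a parameter. The symbol $*$ stands for the option of keeping money.

\subsection{The Arctic Auction and the Fisher Market}

An \emph{Arctic bid} has a budget $\beta>0$ and values $r_i\geq0$. Put $r_*=p_*=1$. At positive prices $p$, the bid is willing to divide its budget in any way among the options $i\in[n]_0\cup\{*\}$ with the greatest \emph{bang per buck} $r_i/p_i$. A \emph{Fisher bidder} behaves in the same way but lacks the option $*$. Every bid values some good, and every good is valued by some bid. In a costless Arctic auction or a Fisher market, a \emph{competitive equilibrium} gives each bid a demanded bundle and sells out every good. Equilibria exist and their prices are unique \citep{EG,FGL}. A \emph{cash market} is a Fisher market in which every bidder has $r_0=1$ and values at least one of the \emph{real} goods $[n]$. These are the markets used by \citet{BKL}.

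The \emph{price function} $P(s)$ is the equilibrium price of good $0$. Its \emph{number of pieces} is the least number of intervals into which $\R_{>0}$ can be divided so that, in the interior of each, $P$ is constant or has the form $a/(s+b)$.

\begin{example}
Take a cash market with one unit of one real good, and two bidders with unit budgets who value it at $1$ and $2$. Then $P(s)$ equals $2/(s+1)$ on $(0,1]$, where the first bidder buys both goods. It equals $1/s$ on $[1,2]$, where each bidder buys one good, and $2/(s+2)$ on $[2,\infty)$, where the second bidder buys both.
\end{example}

It is easier to treat the price of good $0$ as the parameter. A \emph{partial equilibrium at $p_0$} consists of prices for $[n]$ and demanded bundles that sell out $[n]$. If $E$ denotes the spending on good $0$, then $P(s)=p_0$ exactly when some partial equilibrium at $p_0$ has $E=p_0s$.

\subsection{The Standard Auction}

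A \emph{standard bid} has a quantity $w>0$ and values $v_i\geq0$. It is willing to divide its quantity among the options that maximise $v_i-p_i$, where now $v_*=p_*=0$. In equilibrium, prices are non-negative, no supply is exceeded, and goods with positive prices sell out. By linear programming duality, the equilibrium prices are the minimisers over $p\geq0$ of
\begin{equation}
\label{eq:dual}
sp_0+\sum_{i\in[n]}s_ip_i+\sum_{k\in[m]}w_k\max_{i\in[n]_0\cup\{*\}}(v_{ki}-p_i).
\end{equation}
Here $P(s)$ denotes the lowest equilibrium price of good $0$.

\subsection{Dual Functions}

We treat the three models together. A \emph{dual function} with $n$ free coordinates and $m$ terms is a function
\[
F(x)=\sum_{i\in[n]}s_i\varphi(x_i)+\sum_{k\in[m]}w_k\max_{i\in A_k}(v_{ki}-x_i),\qquad x_*=0,
\]
with $s_i,w_k>0$, real $v_{ki}$ and $\emptyset\neq A_k\subseteq[n]_0\cup\{*\}$, which is coercive in $(x_1,\ldots,x_n)$ for every fixed $x_0$. It is of \emph{standard} type if $\varphi(x)=x$, of \emph{Arctic} type if $\varphi(x)=e^x$, and of \emph{Fisher} type if $\varphi(x)=e^x$ and no $A_k$ contains $*$. Its \emph{value function} $G(t)\coloneqq\min\{F(x)\mid x_0=t\}$ is convex. We say that $G$ is \emph{simple} on an interval if it has the form $a+bt+ce^t$ there, with $c=0$ for the standard type.

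\begin{observation}
\label{observation:arctic-dual}
In an Arctic auction or a Fisher market, partial equilibria exist at every $p_0>0$ and have unique prices. There is a dual function of the corresponding type, with $m$ terms, such that if $G$ is simple on each of $N$ intervals covering $\R$, then $P$ has at most $2N$ pieces. In a Fisher market, $P$ then has at most $N$ pieces, $E$ is a continuous piecewise-affine function of $p_0$, and $P$ has at least as many pieces as $E$ has breakpoints.
\end{observation}
\begin{proof}
Take $x_i=\log p_i$, $w_k=\beta_k$ and $v_{ki}=\log r_{ki}$, and let $A_k$ contain the options that bid $k$ values. Then $F$ is strictly convex in the free coordinates, and it is coercive because every good is valued. The subgradients of its $k$-th term are the negatives of bid $k$'s demanded spending vectors. So partial equilibrium prices are the minimisers with $x_0=\log p_0$, and the possible values of $-E$ are the subgradients of $G$ at $\log p_0$.

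Where $G=a+bt+ce^t$, we have $p_0s=-b-cp_0$, which contributes at most one piece of $P$. A kink of $G$ contributes a constant piece. In a Fisher market, $E=\sum_k\beta_k-\sum_{i\in[n]}p_is_i$ is determined by $p_0$, so $G$ has no kinks, and $E$ is continuous and nonincreasing. Each piece $a/(s+b)$ of $P$ gives an affine piece $a-bp_0$ of $E$. The only other piece that $E$ can have is a final one on which it is zero.
\end{proof}

\begin{observation}
\label{observation:standard-dual}
For a standard auction there is a dual function of standard type, with $m+1$ terms, such that for $t\geq0$ the minimum of \eqref{eq:dual} subject to $p_0=t$ is $st+G(t)$. The number of pieces of $P$ is one more than the number of kinks of $G$ in $\R_{>0}$.
\end{observation}
\begin{proof}
Delete $sp_0$ from \eqref{eq:dual} and add the term $w\max\{0,-p_1,\ldots,-p_n\}$, where $w>\sum_{i\in[n]}s_i$. The result is coercive, and it does not increase when all negative free coordinates are raised to zero. Its value function is convex, piecewise linear and nonincreasing. As $P(s)$ is the least minimiser of $st+G(t)$ over $t\geq0$, it is a step function whose values are $0$ and the positive kinks of $G$.
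\end{proof}

\section{Bounding the Number of Pieces}
\label{section:upper}

The upper bounds come from dividing the parameter range into $O(m)$ intervals. On each of them, either $G$ is affine or some coordinate keeps a fixed distance from $x_0$ and can be eliminated. In the standard auction, a second coordinate is constant and can be eliminated as well. We start with a familiar consequence of $L^\natural$-convexity \citep{Murota}.

\begin{lemma}
\label{lemma:monotone}
A dual function has a least minimiser $x(t)$ subject to $x_0=t$. Both $x_i(t)$ and $t-x_i(t)$ are nondecreasing for every $i$.
\end{lemma}
\begin{proof}
Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. We claim that, for $h\geq0$,
\begin{equation}
\label{eq:submodular}
F\big((x-h\mathbf 1)\vee y\big)+F\big(x\wedge(y+h\mathbf 1)\big)\leq F(x)+F(y).
\end{equation}
Both new vectors have $*$-coordinate zero. In each coordinate, the new entries lie between $x_i$ and $y_i$ and have the same sum, which deals with the convex function $\varphi$. A function $u(x)=\max_{i\in A}(v_i-x_i)$ satisfies $u(x\wedge y)=\max\{u(x),u(y)\}$, $u(x\vee y)\leq\min\{u(x),u(y)\}$ and $u(x+h\mathbf 1)=u(x)-h$. These facts deal with the other terms.

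With $h=0$, \eqref{eq:submodular} shows that the minimisers for a given $t$ form a compact lattice, so there is a least one. Let $t<t'$, $x=x(t')$ and $y=x(t)$. Taking $h=0$ shows that $x\wedge y$ is a minimiser for $t$, so $y\leq x$. Taking $h=t'-t$ shows that $x\wedge(y+h\mathbf 1)$ is a minimiser for $t'$, so $x\leq y+h\mathbf 1$.
\end{proof}

\begin{proposition}
\label{proposition:upper}
For dual functions with $n$ free coordinates and at most $m$ terms, the numbers of intervals needed to cover $\R$ so that $G$ is simple on each satisfy
\[
N_F(n)\leq(2m+1)^n,\qquad N_A(n)\leq(4m+1)^{\max\{n,1\}},\qquad N_S(n)\leq(4m+1)^{\lfloor n/2\rfloor+1}
\]
for the Fisher, Arctic and standard types, respectively.
\end{proposition}
\begin{proof}
For $o\in\{0,*\}$ and each term with $o\in A_k$ and $|A_k|\geq2$, consider the \emph{margin}
\[
v_{ko}-x_o(t)-\max_{i\in A_k\setminus\{o\}}\big(v_{ki}-x_i(t)\big).
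\]
Margins are monotone by \cref{lemma:monotone}. Deleting at most $4m$ points, or $2m$ for the Fisher type, therefore leaves open intervals on which each margin is always positive, always zero or always negative. Fix such an interval $J$, and call $o$ \emph{tied} if one of its margins is zero on $J$.

Suppose that $0$ is tied through term $k$. The nondecreasing functions $v_{ki}+t-x_i(t)$, for $i\in A_k\setminus\{0\}$, have a constant maximum on $J$. The sets of indices attaining it are non-empty, finite and nested, so one index $i$ attains it throughout $J$. Thus $x_i(t)-t$ is constant on $J$, and in particular $i\in[n]$. Substitute this relation into $F$, merging option $i$ with option $0$ in each maximum. Apart from a simple function of $t$, we obtain a dual function of the same type with one free coordinate fewer, and the minimum on $J$ is unchanged. In the same way, if $*$ is tied then $x_j(t)$ is constant on $J$ for some $j\in[n]$, and $j$ can be merged with $*$. There are three cases.

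\begin{description}
\item[Case 1:] $0$ is not tied. Near $x(t)$, each term either is an affine function of $x_0$ alone or does not involve $x_0$. Moving only $x_0$ gives $G(t+h)\leq G(t)+\lambda h$ for some $\lambda$ and all small $h$ of either sign. Convexity forces equality. Hence $G$ is affine on $J$.

\item[Case 2:] $0$ and $*$ are tied. The indices $i$ and $j$ above are distinct, so we can eliminate two coordinates.

\item[Case 3:] only $0$ is tied. Near $x(t)$, each term either is constant or is unaffected by deleting its option $*$, and which alternative holds does not depend on $t\in J$. For the standard type, adding a small $h$ to all of $x_0,\ldots,x_n$ therefore changes $F$ linearly, and $G$ is affine on $J$ as in Case~1. For the other types, delete the constant terms and all remaining options $*$. The point $x(t)$ is still a local minimiser, and hence the unique global one, which also implies coercivity. Eliminating $i$ leaves a function of Fisher type with $n-1$ free coordinates.
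\end{description}

Case~2 needs $n\geq2$, and Case~3 needs $n\geq1$. So $N_F(0)=1$ and $N_F(n)\leq(2m+1)N_F(n-1)$. The numbers $N_A(n)$ and $N_S(n)$ are at most $4m+1$ for $n\leq1$, and for $n\geq2$,
\[
N_A(n)\leq(4m+1)\max\{N_F(n-1),N_A(n-2)\},\qquad N_S(n)\leq(4m+1)N_S(n-2).
\]
The bounds follow by induction.
\end{proof}

When bidders are few, we count the cells of an arrangement instead, in the manner of \citet{DK}.

\begin{lemma}
\label{lemma:few-bidders}
For fixed $m$, the price function of a Fisher market has $O(n^{m-1})$ pieces.
\end{lemma}
\begin{proof}
Consider a partial equilibrium with $E>0$, and let $1/\mu_k$ be bidder $k$'s greatest bang per buck. Join each bidder to the goods attaining it. Every good is bought, so $p_i=\max_k r_{ki}\mu_k$, and $k$ is joined to $i$ exactly when she attains this maximum. The graph is thus determined by the signs of the $O(n)$ linear forms $r_{ki}\mu_k-r_{li}\mu_l$ on $\R^m$. There are $O(n^{m-1})$ sign patterns.

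The prices and spending vectors of the partial equilibria with $E>0$ and a given graph are described by linear equations and inequalities. So the corresponding values of $p_0$ form an interval. On that interval, prices in the component of good $0$ are proportional to $p_0$. In every other component the price ratios and the revenue are fixed, so prices are constant. Hence $E$ is affine there, and the graph contributes at most one piece.
\end{proof}

\section{From Networks to Markets}
\label{section:networks}

We build our examples as flow networks, and then imitate the networks by markets in which all prices are close to $1$.

\subsection{Networks}

A \emph{network} is a loopless directed multigraph with a \emph{source} $0$, which no arc enters, and possibly a \emph{ground} $*$, which no arc leaves. Every other node is \emph{free}, and is either \emph{rigid} or \emph{elastic}. Each arc $e$ has a capacity $w_e>0$ and a threshold $\theta_e\geq0$. We write $b_i$ for the total capacity leaving $i$, and require $b_i>0$ at the source and at rigid nodes.

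A \emph{state} at $t\geq0$ consists of potentials $x_i\in[0,t]$, with $x_0=t$ and $x_*=0$, and flows $f_e\in[0,w_e]$, such that:
\begin{enumerate}[label=(S\arabic*)]
\item \label{s:arc} on each arc $e=(i,j)$, the \emph{drop} $x_i-x_j$ is at least $\theta_e$ if $f_e>0$, and at most $\theta_e$ if $f_e<w_e$;
\item \label{s:node} the net inflow is $0$ at each rigid node, and $x_i$ at each elastic node $i$.
\end{enumerate}
The flow $I$ out of the source is the \emph{current}, and we speak of a state $(t,I)$.

Let $H\geq2$ be an integer that is at least the number of nodes, the total capacity and every threshold. Given a rational $\delta\in(0,1/10]$, put
\[
\rho\coloneqq\frac{\delta^2}{16H^3},\qquad \eps\coloneqq\frac{\rho}{3H^2}.
\]
A \emph{perturbed state} is defined like a state, except that its potentials lie in $[-2H,2H]$ and each condition in \ref{s:arc} and \ref{s:node} may fail by at most $\rho$. The next lemma is an approximate form of the usual monotonicity argument for networks \citep{Minty}.

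\begin{lemma}
\label{lemma:stability}
Let $(t,I)$ be a state with $t\leq H$, and let $(t',I')$ be a perturbed state.
\begin{enumerate}[label=(\roman*)]
\item If $t'\geq t+\delta$, then $I'\geq I-\delta$. If $t'\leq t-\delta$, then $I'\leq I+\delta$.
\item If $t'=t$ and there is no ground, then $|I'-I|\leq\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=x-x'$ be the difference of the potentials, and let $\nu_i$ and $\nu'_i$ be the net inflows. If $f_e>f'_e$ on $e=(i,j)$, then $f_e>0$ and $f'_e<w_e$, so $y_i-y_j\geq-\rho$. Symmetrically, $f_e<f'_e$ implies $y_i-y_j\leq\rho$. Hence
\[
-\rho H\leq\sum_{e=(i,j)}(f_e-f'_e)(y_i-y_j)=(t-t')(I-I')-\sum_{i\text{ free}}y_i(\nu_i-\nu'_i).
\]
Now $\nu_i-\nu_i'$ is within $\rho$ of $y_i$ at elastic nodes and of $0$ at rigid nodes, and $|y_i|\leq3H$. So
\[
(t-t')(I-I')\geq\sum_{i\text{ elastic}}y_i^2-4\rho H^2.
\]
This gives (i), since $4\rho H^2\leq\delta^2$. In (ii), the current is the sum of the net inflows at the free nodes. The Cauchy--Schwarz inequality then gives $|I-I'|\leq\sqrt{4\rho H^3}+\rho H\leq\delta$.
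\end{proof}

\subsection{Nodes as Goods}

Given a network $\net$, the market $\market(\net)$ has a good for the source and for each free node. It is an Arctic auction if $\net$ has a ground, and a Fisher market otherwise.
\begin{itemize}
\item A rigid good $i$ has supply $\eps b_i$. An elastic good $i$ has supply $1$, and comes with a bid that has budget $1-\eps b_i$ and values only $i$, at $4$.
\item Each arc $e=(i,j)$ has a bid with budget $\eps w_e$. If $j\neq*$, it values $i$ at $4(1+\eps\theta_e)$ and $j$ at $4$. If $j=*$, it values $i$ at $1+\eps\theta_e$. Its other values are zero.
\end{itemize}

\begin{lemma}
\label{lemma:goods}
In a partial equilibrium of $\market(\net)$, no price exceeds $\max\{p_0,1\}$. If $p_0=1+\eps t$ with $0\leq t\leq H$, then all prices are at least $1$, and there is a perturbed state $(t,I')$ with $0\leq I'\leq b_0$ and $E=\eps(b_0-I')$.
\end{lemma}
\begin{proof}
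Say that a free good $i$ \emph{owns} the bids of the arcs leaving it, together with its extra bid if it is elastic. Their budgets sum to the supply of $i$. Suppose that the highest price exceeds $\max\{p_0,1\}$, and let $S$ be the set of goods with that price. The bid of an arc entering $S$ from outside strictly prefers its tail to its head. So only bids owned by $S$ spend on $S$, and the price is at most $1$, a contradiction.

Now let $p_0=1+\eps t\leq2$. All prices are at most $2$, so only bids of arcs into $*$ can keep money. If the lowest price were below $1$, the bids owned by the cheapest goods would spend their entire budgets on those goods. This would make the lowest price at least $1$.

Write $p_i=1+\eps x'_i$, so that $0\leq x'_i\leq H$. Let $\eps f'_e$ be the amount that the bid of $e=(i,j)$ devotes to option $j$. It chooses $j$ if
\begin{equation}
\label{eq:choice}
\frac{p_i-(1+\eps\theta_e)p_j}{\eps}=x'_i-x'_j-\theta_e-\eps\theta_ex'_j
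\end{equation}
is positive, and $i$ if this is negative. So \ref{s:arc} holds up to $\eps H^2$. Market clearing says that the net inflow is $x'_i$ at an elastic node and $\eps b_ix'_i$ at a rigid node, so \ref{s:node} also holds up to $\eps H^2$. Finally, the bids of the arcs leaving the source spend $\eps(b_0-I')$ on good $0$.
\end{proof}

\subsection{Nodes as Bidders}

Suppose that $\net$ has no ground and no rigid nodes. The Fisher market $\market'(\net)$ has a bidder for each node $i$, with budget $1+\eps a_i$, where $a_i$ is the total capacity entering $i$. Each node $i$ also has a good that only bidder $i$ values, at $1$. For $i\neq0$ its supply is $1$. Each arc $e=(i,j)$ has a good with supply $\eps w_e$, which bidder $i$ values at $1$, bidder $j$ values at $1+\eps\theta_e$, and nobody else values.

\begin{lemma}
\label{lemma:bidders}
For a partial equilibrium of $\market'(\net)$ at $p_0=1+\eps t$ with $0\leq t\leq H$, all prices are at most $2$, and there is a perturbed state $(t,I')$ with $|E-(1-\eps I')|\leq\eps\rho$.
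\end{lemma}
\begin{proof}
Each bidder $i\neq0$ buys all of her own good, so $p_i\leq1+\eps H$ for every node $i$. The buyer of an arc good weakly prefers it to her own good, so its price satisfies $p_e\leq(1+\eps H)^2\leq1+3\eps H$. The arc goods therefore cost at most $2\eps H$ in total, and every bidder spends at least $1-2\eps H$ on her own good. Thus bidder $i$'s greatest bang per buck is $1/p_i$, and $p_i=1+\eps x'_i$ with $|x'_i|\leq2H$.

It follows that $p_e=\max\{p_i,(1+\eps\theta_e)p_j\}$ for $e=(i,j)$, and that $|p_e-1|\leq3\eps H$. Let $\eps f'_e$ be the quantity of this good bought by $i$. Only a bidder attaining the maximum buys it, so \eqref{eq:choice} gives \ref{s:arc} up to $2\eps H^2$. The budget of bidder $i\neq0$ gives
\[
x'_i=a_i-\sum_{e\text{ entering }i}(w_e-f'_e)p_e-\sum_{e\text{ leaving }i}f'_ep_e,
\]
which is within $3\eps H^2=\rho$ of the net inflow. Likewise $E=1-\eps\sum_{e\text{ leaving }0}f'_ep_e$ is within $\eps\rho$ of $1-\eps I'$.
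\end{proof}

\subsection{Counting Pieces}

A \emph{corner} of a network is a positive integer $c$ for which there are states $(c-\frac12,I_-)$, $(c,I)$ and $(c+\frac12,I_+)$ with $|I_--2I+I_+|=\frac12$.

\begin{proposition}
\label{proposition:corners}
Let $\net$ have no ground and have $K$ corners less than $H$, and take $\delta=1/10$. Then there is a cash market with the same goods, supplies and budgets as $\market(\net)$ whose price function has at least $K$ pieces that take values above $1$. The same holds for $\market'(\net)$ if $\net$ has no rigid nodes.
\end{proposition}
\begin{proof}
By \cref{lemma:stability}(ii) and \cref{lemma:goods,lemma:bidders}, there is a constant $C$ such that $E(1+\eps t)$ is within $\eps(\delta+\rho)$ of $C-\eps I$ for every state $(t,I)$ with $t\leq H$. As $4(\delta+\rho)<\frac12$, the function $t\mapsto E(1+\eps t)$ has a non-zero second difference at each corner $c$. It therefore has a breakpoint in $(c-\frac12,c+\frac12)$, and these intervals are disjoint.

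To obtain a cash market, rescale the values of each bidder who values good $0$ so that $r_0=1$. Multiply every other bidder's values by $4$, and then give her $r_0=1$. In the partial equilibria with $0\leq t\leq H$, these other bidders obtain bang per buck at least $2$ from real goods, while cash offers at most $1$. So these partial equilibria survive, and $E$ keeps its $K$ breakpoints above $1$. The correspondence between pieces of $E$ and of $P$ in \cref{observation:arctic-dual} completes the proof.
\end{proof}

\section{Constructing Price Functions with Many Pieces}
\label{section:lower}

Both constructions make a given network pass through its states many times as the source potential rises. Throughout, $q$ is a positive integer.

\subsection{The Replay Construction}

If all nodes are elastic, feeding the same extra flow to each of them raises all potentials equally, and so changes no drop. A single new node can therefore restart the network at a higher level.

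\begin{lemma}
\label{lemma:replay}
For every $d\geq1$ there is a network with integer data, no ground, $d$ free nodes, all elastic, and at most $qd(d+1)/2$ arcs, which has at least $2q^d$ corners less than $T_d\coloneqq(2q+1)q^{d-1}(d+1)!/2$. Its capacities and thresholds are at most $T_d$.
\end{lemma}
\begin{proof}
For $d=1$, join the source to the elastic node by $q$ arcs of capacity $1$, with thresholds $1,\ldots,q$. The current equals the node's potential. Filling the arcs in order gives states with current $t-l$ for $t\in[2l-1,2l]$ and $1\leq l\leq q$, and with current $l$ for $t\in[2l,2l+1]$ and $0\leq l\leq q$. So $1,\ldots,2q$ are corners.

Given the network for $d$, write $T=T_d$ and $\Delta=(d+1)T$. Turn its source into an elastic node $a$, and add a new source with the following arcs, all of capacity $\Delta$:
\begin{itemize}
\item $q$ arcs to $a$, with thresholds $0,T,\ldots,(q-1)T$;
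\item $q-1$ arcs to each of the other $d$ nodes, with thresholds $T,\ldots,(q-1)T$.
\end{itemize}
This adds at most $q(d+1)$ arcs.

Take a state $(\tau,I)$ of the old network with $\tau\leq T$ and potentials $x$. Since $I$ is the sum of $d$ potentials in $[0,\tau]$, we have $\tau+I\leq\Delta$. Fix $j\in\{0,\ldots,q-1\}$. Keep the old flows, add $j\Delta$ to every old potential, and give the new source the potential $t=j(\Delta+T)+\tau$.

The drop from the new source to $a$ is $jT$. Fill the first $j$ arcs to $a$, and send $\tau+I$ along the arc with threshold $jT$. The drop to any other node $i$ is $jT+\tau-x_i\in[jT,(j+1)T]$. Fill the first $j$ arcs to $i$, and leave all remaining new arcs empty. Then \ref{s:arc} holds. The net inflow is $j\Delta+\tau$ at $a$ and $j\Delta+x_i$ at $i$, so \ref{s:node} holds too. We have found a state
\[
\big(j(\Delta+T)+\tau,\ \ j(d+1)\Delta+\tau+I\big).
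\]
The new current differs from the old one by an affine function of $\tau$. So each old corner $c<T$ gives the $q$ corners $j(\Delta+T)+c$. These are all distinct, and they are less than $q(\Delta+T)=T_{d+1}$.
\end{proof}

\subsection{The Fold Construction}

With rigid nodes we add two nodes at a time, and run the network alternately forwards and backwards. A \emph{$(T,W)$-network} has a ground, no elastic nodes, thresholds at most $T$, and $b_0=W$. It must also have a state at every $t\in[0,T]$, including a state $(T,W)$. Raising the source potential in this last state gives a state $(t,W)$ for every $t>T$. Parallel arcs from source to ground, with total capacity $W$ and thresholds in $(0,T)$, are an example.

The \emph{$q$-fold} of a $(T,W)$-network turns the source and the ground into rigid nodes $a$ and $b$, and adds a new source and ground. For each $l\in\{0,\ldots,q-1\}$, it has \emph{direct} arcs $(0,a)$ and $(b,*)$ with threshold $lT$, and \emph{cross} arcs $(0,b)$ and $(a,*)$ with threshold $(l+1)T$. All $4q$ new arcs have capacity $W$. For $q=1$ this is essentially the counting gadget of \citet{DS}.

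\begin{lemma}
\label{lemma:fold}
The $q$-fold is a $(2qT,2qW)$-network. For each old state $(\tau,I)$ with $\tau\leq T$, and each $j\in\{0,\ldots,q-1\}$, it has states
\[
(2jT+\tau,\ 2jW+I)\qquad\text{and}\qquad\big(2(j+1)T-\tau,\ 2(j+1)W-I\big).
\]
\end{lemma}
\begin{proof}
In both states we keep the old flows, shift the old potentials by a constant, fill the new arcs with $l<j$, and leave those with $l>j$ empty.

For the first state, set $x_a=jT+\tau$ and $x_b=jT$. The drop is $jT$ on direct arcs and $jT+\tau$ on cross arcs. Among the arcs with $l=j$, the direct ones carry $I$ and the cross ones are empty.

For the second state, set $x_a=(j+1)T$ and $x_b=(j+1)T-\tau$. The drop is $(j+1)T-\tau$ on direct arcs and $(j+1)T$ on cross arcs. Among the arcs with $l=j$, the direct ones are full and the cross ones carry $W-I$.

In each case \ref{s:arc} holds, and flow is conserved at $a$ and $b$. These states cover $[0,2qT]$, and the all-zero old state gives $(2qT,2qW)$.
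\end{proof}

\subsection{Tight Bounds}

\begin{theorem}
\label{theorem:cash}
Let $\Pi(m,n)$ be the largest number of pieces of the price function of a cash market with at most $m$ bidders and at most $n$ real goods.
\begin{enumerate}[label=(\roman*)]
\item For fixed $n\geq1$, we have $\Pi(m,n)=\Theta(m^n)$. More precisely, $\Pi(m,n)\leq(2m+1)^n$, and $\Pi(m,n)\geq2q^n$ whenever $m\geq n+qn(n+1)/2$. The largest number of pieces for a costless Arctic auction with $n+1$ goods and at most $m$ bids is also $\Theta(m^n)$.
\item For fixed $m\geq1$, we have $\Pi(m,n)=\Theta(n^{m-1})$.
\item For odd $n$, we have $\Pi(2n,n)\geq2^{(n+1)/2}$.
\end{enumerate}
The lower bounds for cash markets are attained with rational data of encoding length polynomial in $m$ and $n$, by pieces that take values above $1$.
\end{theorem}
\begin{proof}
The upper bounds follow from \cref{observation:arctic-dual,proposition:upper,lemma:few-bidders}.

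For (i), apply \cref{proposition:corners} to $\market(\net)$, where $\net$ is the network of \cref{lemma:replay} with $d=n$. There is one bidder for each arc and one for each elastic node. Whatever the cash supply, the price of a real good $i$ is at most $\sum_k\beta_k/s_i$. So after all values are multiplied by a large enough constant, every bidder's greatest bang per buck exceeds $1$ in every equilibrium. The Arctic auction with these bids has the same price function.

For (ii), we may assume $m\geq2$. Take $d=m-1$ and use $\market'(\net)$. It has $m$ bidders and at most $m-1+qm(m-1)/2$ real goods, and it yields at least $2q^{m-1}$ pieces.

For (iii), write $n=2h+1$. Start from the $(2,1)$-network consisting of one arc with capacity and threshold $1$, and take the $1$-fold $h$ times. By \cref{lemma:fold}, on $[0,2^{h+1}]$ the result has states $(\tau,l)$ for $|\tau-2l|\leq1$, and $(2l+1,I)$ for $l\leq I\leq l+1$, where $l$ is an integer. Now make the ground an elastic node. Adding $I$ to all potentials turns a state $(\tau,I)$ into a state $(\tau+I,I)$. On $[0,3\cdot2^h]$, the current thus has slope $1$ on the intervals $[3l+1,3l+2]$ and slope $0$ elsewhere, which gives $2^{h+1}$ corners. There are $n$ free nodes, one of them elastic, and $4h+1$ arcs. So $\market(\net)$ has $2n$ bidders, and \cref{proposition:corners} applies.

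In each case we can take $\log H$ polynomial in $m$ and $n$, and every number in the cash market has $O(\log H)$ bits.
\end{proof}

\begin{theorem}
\label{theorem:standard}
For fixed $n\geq1$, the largest number of pieces of the price function of a standard auction with $n+1$ goods and at most $m$ bids is $\Theta(m^{\lfloor n/2\rfloor+1})$.
\end{theorem}
\begin{proof}
Let $h=\lfloor n/2\rfloor$. \Cref{observation:standard-dual,proposition:upper} give the upper bound $(4m+5)^{h+1}$.

For the lower bound, call $t$ a \emph{jump} if there are states at $t$ with different currents. The $(q+1,q)$-network with $q$ parallel arcs of capacity $1$ and thresholds $1,\ldots,q$ has $q$ jumps in $(0,q+1)$. Take its $q$-fold $h$ times. By \cref{lemma:fold}, we get a $(T,W)$-network with $2h$ free nodes, $(4h+1)q$ arcs and at least $q(2q)^h$ jumps in $(0,T)$.

For $y_*=0$, let $\Psi(y)=\sum_{e=(i,j)}w_e\max\{0,y_i-y_j-\theta_e\}$, and let $g(t)$ be its infimum subject to $y_0=t$. A state $(t,I)$ with potentials $x$ and flows $f$ gives
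\[
\Psi(y)\geq\sum_{e=(i,j)}f_e(y_i-y_j-\theta_e)=Iy_0-\sum_ef_e\theta_e,
\]
with equality at $y=x$. So $x$ attains $g(t)$, and $I$ is a subgradient of $g$ at $t$. Every jump is therefore a kink of $g$.

Let $Q=T+1$. Create a good for the source, and a good with supply $b_i$ for each free node $i$. Each arc $e=(i,j)$ has a bid of quantity $w_e$. It values $i$ at $3Q$ and $j$ at $3Q-\theta_e$ if $j\neq*$, and it values $i$ at $Q+\theta_e$ if $j=*$. Its other values are zero. Write the goods' prices as $p_i=Q+y_i$. Near any $y$ with entries in $[0,T]$, this bid's term in \eqref{eq:dual} is a constant plus $w_e(\max\{0,y_i-y_j-\theta_e\}-y_i)$. So, apart from $sp_0$ and a constant, \eqref{eq:dual} equals $\Psi(y)-b_0y_0$ there. Local minimisers of a convex function are global, so $G(Q+t)$ differs from $g(t)-b_0t$ by a constant on $[0,T]$. By \cref{observation:standard-dual}, $P$ has more than $q(2q)^h$ pieces. If $n$ is odd, add one unrelated good with a bid of its own.
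\end{proof}

\section{Hardness of Profit Maximisation and Bidding}
\label{section:hardness}

An Arctic outcome is \emph{envy-free} if every bid receives a bundle that it demands at the stated prices and no supply is exceeded. Its \emph{profit} is its revenue less the cost of the quantities sold. We use Theorem~1 of \citet{FGL}: in a costless Arctic auction, every competitive equilibrium maximises revenue among envy-free outcomes.

We show that the demand for good $0$ can list the number of clauses of a formula satisfied by each truth assignment. We then arrange for the auctioneer, or a bidder, to care about the largest entry in the list.

\subsection{The Reduction}

Take a 3-CNF formula with $\kappa$ clauses. We encode assignments by residues, following \citet{SM}. Label the variables with the first odd primes, and let $L$ be four times their product. An integer $z$ encodes the assignment in which a variable is true exactly when its prime divides $z$. Let $\mu(z)$ be the fraction of clauses that it satisfies, let $\mu^*$ be the largest fraction satisfied by any assignment, and put $\gamma=\mu^*+\frac12$. By the Chinese remainder theorem, $\mu^*$ is attained by integers $z^+\equiv1$ and $z^-\equiv3\pmod4$ in $(0,L)$.

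Let $\sigma(z)$ be $0,1,0,-1$ for $z\equiv0,1,2,3\pmod4$. For a clause $c$, put $\chi_c(z)=\sigma(z)$ if $z$ satisfies $c$, and $\chi_c(z)=0$ otherwise. Let $T_c$ be twice the product of the primes in $c$. The function $\chi_c$ is odd, has period $2T_c$, vanishes at even integers, and changes by at most $1$ between consecutive integers.

For $z=1,\ldots,T_c$, join source to ground by an arc with threshold $z-\frac12$ and capacity $1-\chi_c(z)+\chi_c(z-1)$, omitting arcs of capacity zero. With $T=T_c$, this is a $(T,T)$-network with states
\[
\big(t,\ z-\chi_c(z)\big)\qquad\text{for all }t\in[0,T]\text{ and integers }z\text{ with }|t-z|\leq\tfrac12.
\]
Taking the $1$-fold doubles $T$ and preserves this property, by \cref{lemma:fold} and the identity $\chi_c(2T-z)=-\chi_c(z)$. Fold until $T\geq L$. Then identify the sources of all the clause networks, identify their grounds, and divide all capacities by $\kappa$.

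Call the result $\net$. Whenever $t\geq0$ and $|t-z|\leq\frac12$, it has a state $(t,I)$ with
\begin{equation}
\label{eq:listing}
I=z-\sigma(z)\mu(z)\quad\text{if }t\leq L,\qquad\text{and}\qquad I\leq z+\mu(z)\quad\text{in every case}.
\end{equation}
For the inequality, note that a clause network with $T<t$ has current $T\leq z$ before scaling.

Take $\delta=1/(20\kappa)$ and the least admissible $H\geq\max\{L,b_0\}+2$. Each clause needs polynomially many initial arcs and at most $\log_2L$ folds. So the Arctic auction $\market(\net)$ can be written down in polynomial time. We call its bids \emph{network bids}, and note that $4\eps H^2\leq\delta$.

\subsection{Correctness}

\begin{lemma}
\label{lemma:peaks}
Consider a partial equilibrium of $\market(\net)$ at $p_0=1+\eps t$, and write $E=\eps(b_0-I')$.
\begin{enumerate}[label=(\roman*)]
\item If $0\leq t\leq L$, then $t-I'\leq\gamma+2\delta$. If $t=z^++\frac12-\delta$, then $t-I'\geq\gamma-2\delta$.
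\item If $0\leq t\leq H-1$, then $I'-t\leq\gamma+2\delta$. If $t=z^--\frac12+\delta$, then $I'-t\geq\gamma-2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cref{lemma:goods}, $(t,I')$ is a perturbed state. We compare it with the states in \eqref{eq:listing}, using \cref{lemma:stability}(i). The upper bound in (i) follows from a state at $t-\delta$, or from $I'\geq0$ if $t<\delta$. The upper bound in (ii) follows from a state at $t+\delta$. The lower bounds follow from the states $(z^++\frac12,\,z^+-\mu^*)$ and $(z^--\frac12,\,z^-+\mu^*)$.
\end{proof}

\begin{lemma}
\label{lemma:profit}
Add to $\market(\net)$ a bid that has budget $1-\eps b_0$ and values only good $0$, at $1+\eps L$. Give good $0$ supply $2$ and marginal cost $\frac12$, and let the other goods be costless. With $B=\sum_{i\text{ free}}b_i$, the optimal envy-free profit is within $2\eps\delta$ of $\frac12+\eps B+\frac12\eps\gamma$.
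\end{lemma}
\begin{proof}
Take a partial equilibrium of $\market(\net)$ at $p_0=1+\eps t$ with $0\leq t\leq L$, and let the new bid spend its whole budget. This outcome is envy-free, as it sells at most one unit of good $0$. Its profit is
\[
(1-\eps I')\Big(1-\frac1{2p_0}\Big)+\eps\sum_{i\text{ free}}b_ip_i
=\frac12+\eps B+\frac{\eps(t-I')}2-\frac{\eps^2t(t+I')}{2p_0}+\eps\sum_{i\text{ free}}b_i(p_i-1).
\]
By \cref{lemma:goods}, the last two terms each have absolute value at most $\eps^2H^2\leq\eps\delta/4$. So \cref{lemma:peaks}(i) gives the lower bound, and it gives the upper bound for outcomes of this form.

Now take any envy-free outcome. If it sells none of good $0$, its revenue is at most the network bids' total budget, which is at most $\eps H<\frac12$. If it sells $y>0$ units, replace it by a competitive equilibrium of the costless auction in which good $0$ has supply $y$. The cost is unchanged, and the revenue does not fall, by the theorem of \citet{FGL}. The network bids are now in a partial equilibrium of $\market(\net)$.

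If $p_0>1+\eps L$, the new bid spends nothing, and the revenue is again below $\frac12$. If $p_0<1$, good $0$ earns a profit of at most $\frac12$, since spending on it is at most $1$. The other goods then earn at most $\eps B$, by \cref{lemma:goods}. In the remaining case the outcome has the form considered above, except that the new bid may spend less, which only lowers the profit.
\end{proof}

\begin{lemma}
\label{lemma:response}
Give good $0$ of $\market(\net)$ supply $3$, with no costs. Add two bids for good $0$ alone, one with budget $1-\eps b_0$ and value $4$, and one with budget $3$ and value $1$. A further bidder has budget $6$, values good $0$ at $2$, and values nothing else. Her utility is her value for her bundle less her payment. Whatever bids she submits, her equilibrium utility is at most $2+\eps(\gamma+3\delta)$. She has a single bid that gives her at least $2+\eps(\gamma-3\delta)$ in every equilibrium.
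\end{lemma}
\begin{proof}
For $t,I\in[0,H]$, define
\[
u(t,I)\coloneqq(1-\eps t)\Big(3-\frac{1-\eps I}{1+\eps t}\Big)=2+\eps(I-t)-\frac{2\eps^2t(t+I)}{1+\eps t}.
\]
This is her utility if $p_0=1+\eps t$, the others spend $1-\eps I$ on good $0$, and she buys just the remainder of that good. The final fraction lies in $[0,\eps\delta]$.

For the lower bound, take a partial equilibrium of $\market(\net)$ at $t=z^--\frac12+\delta$. Let her bid her true values with budget $3p_0-(1-\eps I')$. As $1<p_0<2$, this completes a competitive equilibrium. Prices are unique, so she obtains $u(t,I')$ in every equilibrium, and \cref{lemma:peaks}(ii) gives the bound.

For the upper bound, let $p$ be the equilibrium prices under any bids of hers, and write $p_0=1+\eps t$. We have $p_0\geq1$, since otherwise the bid with budget $3$ would demand more than the supply. We may assume $p_0<2$, since otherwise her utility is at most zero. If the network bids spend $E$ on good $0$, her utility is at most
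\begin{equation}
\label{eq:utility}
(2-p_0)\Big(3-\frac{1-\eps b_0+E}{p_0}\Big).
\end{equation}
With $E$ replaced by $0$, this expression decreases in $p_0\geq1$. So if $t\geq b_0$, her utility is at most $u(b_0,b_0)\leq2$.

Suppose that $t<b_0$. She may have bought other goods in order to move their prices, so we compare $p$ with a partial equilibrium of $\market(\net)$ at $1+\eps(t+\delta)$. Let its prices be $p'$ and its spending on good $0$ be $\eps(b_0-I')$. The set $S=\{i\mid p_i<p'_i\}$ contains good $0$. A network bid that spends anything on $S$ at $p'$ strictly prefers some good in $S$ to every option outside $S$ at $p$. So the network bids spend at least as much on $S$ at $p$ as at $p'$. They spend no more on $S\setminus\{0\}$ at $p$ than at $p'$, where they buy its entire supply at higher prices. Hence $E\geq\eps(b_0-I')$. By \eqref{eq:utility} and \cref{lemma:peaks}(ii), her utility is at most $u(t,I')\leq2+\eps(\gamma+3\delta)$.
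\end{proof}

\begin{theorem}
\label{theorem:hardness}
The following problems are NP-hard for Arctic auctions with rational data encoded in binary and with the number of goods part of the input, even if each given bid values at most two goods.
\begin{enumerate}[label=(\roman*)]
\item Decide whether some envy-free outcome reaches a given profit, when one good has a constant marginal cost and all the others are costless.
\item Decide whether a bidder who values only one good can reach a given utility in a costless auction, given all the other bids. This holds however ties between equilibria are broken, and whether she may submit arbitrary bids or may choose only her declared budget.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\gamma=\frac32$ if the formula is satisfiable, and $\gamma\leq\frac32-20\delta$ otherwise. By \cref{lemma:profit}, a profit of $\frac12+\eps B+\frac34\eps-5\eps\delta$ can be reached exactly in the first case. By \cref{lemma:response}, the same is true of a utility of $2+\frac32\eps-10\eps\delta$.
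\end{proof}

\end{document}
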